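# A Sharp Speed Limit for Near-Uniform Task Weighting on Least-Squares Tasks with a Shared Minimiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Task weighting by trajectory optimisation aims to shorten meta-training by planning small departures from uniform weights. We determine how much any such plan can save for gradient descent on least-squares tasks with a shared minimiser, when the learning rate is at most the inverse of the largest mean curvature. Suppose that all mini-batches have the same mean loss and that each weight stays within a factor $1\pm\eta$ of uniform. Let $K$ be the relaxation time of the initial error, and let $c=1-\sqrt{1-\eta^2}$. For large $K$ and small $\varepsilon$, reducing the squared inverse-Hessian norm of the error by a factor $\varepsilon$ takes at least $(1-o(1))K(1-\varepsilon^{c/2})/c$ iterations, whatever the look-ahead. Time-varying mini-batches of two tasks attain this bound, including its constant. Four fixed tasks with condition number $\kappa$ attain its order: suitable weights reach the minimiser exactly, from any initial point, in $O(\kappa/\eta^2)$ iterations.

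## 1 Introduction

Re-weighting training tasks is a common way to steer meta-learning. Nguyen, Do and Carneiro (2023) treat the weights as the actions of a control problem and optimise them over several mini-batches. Their method, TOW, needs fewer iterations than uniform weighting in their experiments. Their convergence theorem, however, treats the departure from uniform weights only as a source of error. It favours weights close to uniform and does not say how many iterations such weights can save.

For constant weights the answer is simple: changing each weight by a factor $1\pm\eta$ changes each Hessian eigenvalue by at most that factor. Planned weights can do more, because they can move the error out of slow directions and into fast ones. The possible saving depends on how quickly this can be done.

In this paper, we find that speed for convex quadratic tasks with a shared minimiser, trained by gradient descent with $\alpha H\preceq I$. Here $\alpha$ is the learning rate and $H$ is the mean Hessian. Write $\kappa=1/\lambda_{\min}(\alpha H)$. Unless sampling is mentioned, every mini-batch has mean Hessian $H$. We make four contributions.

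- We prove a lower bound for every instance, initial point and weight sequence. For large relaxation time $K$ and small relative error $\varepsilon$, both defined in Section 2.2, the number of iterations is asymptotically at least
$$N(K,\eta,\varepsilon)=K\,\frac{1-\varepsilon^{c/2}}{c},\qquad c=1-\sqrt{1-\eta^2}.\tag{1}$$
Time-varying mini-batches of two tasks attain (1) for every $\eta\in(0,1)$.
- We construct four fixed tasks on which near-uniform weights reach the minimiser in at most $210\kappa/\eta^2+1$ iterations from every initial point. Constant weights need order $\kappa\log(1/\varepsilon)$ iterations in the worst case.
- We extend the lower bound to i.i.d. mini-batches of $S$-smooth tasks with look-ahead $T$. The quantity $\eta^2$ is replaced by $\eta^2+96\alpha ST$, which must be below one.
- We show that the cost function of TOW forgoes this acceleration. If $\eta\le1/2$ and the initial loss is small relative to the weight penalty, then from the slowest direction TOW is barely faster than uniform weighting, at every horizon.

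## 2 Background

### 2.1 Task weighting by trajectory optimisation

Mini-batch $t=0,1,\dots$ contains $M$ tasks, whose validation losses after adaptation are $\ell_{t1},\dots,\ell_{tM}$. The meta-parameter $x\in\mathbb R^D$ is updated by
$$x_{t+1}=x_t-\alpha\sum_{i=1}^M u_{ti}\nabla\ell_{ti}(x_t).\tag{2}$$
This is the update used in the convergence proof of Nguyen et al. (2023).

Let $\hat u=(1/M,\dots,1/M)$. We call $u_t$ **$\eta$-close** if $|Mu_{ti}-1|\le\eta$ for all $i$. The bound $\|u_t-\hat u\|\le\delta$ in their analysis gives $\eta$-closeness with $\eta=M\delta$.

TOW works in rounds. With horizon $T$, prior mean $\hat u$ and prior precision $\beta$, a round starting at time $t_0$ has cost
$$J(u)=\sum_{t=t_0}^{t_0+T-1}\Big[\sum_{i=1}^M\ell_{ti}(x_t)+\frac\beta2\|u_t-\hat u\|^2\Big].\tag{3}$$
The next round starts at $x_{t_0+T}$ in their text, and at $x_{t_0+T-1}$ in their pseudocode. We allow both, with $T\ge2$ in the second case. The solver starts from uniform weights and accepts only changes that do not increase $J$. Hence each round satisfies
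$$J(u)\le J(\hat u,\dots,\hat u).\tag{4}$$
An exact minimiser of (3) also satisfies (4).

### 2.2 Least-squares tasks

For a linear model with squared loss, gradient-based adaptation is affine, so each validation loss is a convex quadratic. We study the case in which one meta-parameter fits all tasks after adaptation, and place it at the origin.

**Assumption 1.** Each loss is $\ell_{ti}(x)=\frac12x^\top H_{ti}x$ with $H_{ti}\succeq0$.

We consider two alternative models of the mini-batches.

**Assumption 2 (balanced).** For every $t$, $\frac1M\sum_iH_{ti}=H$. This includes using the same $M$ tasks at every iteration.

**Assumption 3 (sampled).** The matrices $H_{ti}$ are i.i.d. with mean $H$, and $H_{ti}\preceq SI$.

In both models we put $A=\alpha H$ and require $0\prec A\preceq I$. The mean loss is $F(x)=\frac12x^\top Hx$. The number $\kappa=1/\lambda_{\min}(A)$ is the condition number when $\alpha=1/\|H\|$. For $x_0\neq0$, define the error and the **relaxation time** by
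$$R(x)=x^\top A^{-1}x,\qquad K=R(x_0)/\|x_0\|^2\in[1,\kappa].$$
Under Assumption 2, Jensen's inequality shows that uniform weighting has $R(x_n)\ge(1-1/K)^{2n}R(x_0)$.

We call $x_0$ a **slow start** if $Ax_0=x_0/\kappa$. In that case $K=\kappa$ and
$$\frac{\|\nabla F(x)\|^2}{\|\nabla F(x_0)\|^2}\ge\frac{F(x)}{F(x_0)}\ge\frac{R(x)}{R(x_0)}\quad\text{for all }x.$$
From a slow start, our lower bounds therefore apply to the loss and the squared gradient norm as well.

## 3 Methodology

### 3.1 Task weighting as a bounded input

Set $y_t=A^{1/2}x_t$ and $z_t=A^{-1/2}x_t$, so that $\|y_t\|^2=2\alpha F(x_t)$ and $\|z_t\|^2=R(x_t)$. Define the input $w_t$ by
$$z_{t+1}=(I-A)z_t+w_t,\qquad\text{equivalently}\qquad y_{t+1}=y_t-A(y_t-w_t).\tag{5}$$

**Lemma 1.** *Under Assumptions 1 and 2, if $u_t$ is $\eta_t$-close then $\|w_t\|\le\eta_t\|y_t\|$. Conversely, let $0<\eta\le1$. Every trajectory of (5) with $\|w_t\|\le\eta\|y_t\|$ is generated by balanced mini-batches of two tasks, with $\eta$-close weights that sum to one.*

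*Proof.* See Appendix A.1. ∎

To control (5), we fix $j\in[0,1]$ and use the indefinite quadratic forms
$$V_\tau(z)=z^\top(I-\tau A)(I+jA)^{-1}z.$$
If $V_\tau(z)>0$, part of the error lies on eigenvalues below $1/\tau$. The next lemma shows that one iteration preserves this positivity when $\tau$ is lowered slightly.

**Lemma 2.** *Let $\tau\ge3$ and $0\le d\le1-j$. There is a number $\rho=\rho(\tau,d,j)\ge(1-1/\tau)^2$ with the following property. If $z$ is fixed and the possibly random vector $w$ satisfies*
$$\|\mathbb Ew\|^2+4\,\mathbb E\|A^{1/2}(w-\mathbb Ew)\|^2\le(1+j)\,d\,\frac{\tau-1}{\tau+1}\,\|Az\|^2,\tag{6}$$
*then $\mathbb E\,V_{\tau-d}\big((I-A)z+w\big)\ge\rho\,V_\tau(z)$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Lower bound for arbitrary look-ahead

The weights in this subsection may depend on all future mini-batches and on the minimiser.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $u_t$ be $\eta_t$-close with $\eta_t\le\eta<1$. Choose $m\ge3$ such that $\omega=\frac{m+1}{m-1}$ satisfies $\omega\eta^2\le1$. Put $j=\sqrt{1-\omega\eta^2}$, choose $\tau_0\le K$, and define*
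$$\tau_t=\tau_0-\frac{\omega}{1+j}\sum_{s<t}\eta_s^2.$$
*For every $n\ge1$ with $\tau_{n-1}\ge m$,*
$$\frac{R(x_n)}{R(x_0)}\ge\frac{K-\tau_0}{K+1}\prod_{t<n}\Big(1-\frac1{\tau_t}\Big)^2.\tag{7}$$

**Corollary 4.** *For all $\bar\eta,\theta\in(0,1)$ there are $K_*,\varepsilon_*>0$ such that the following holds under Assumptions 1 and 2. If $0<\eta\le\bar\eta$, $K\ge K_*$ and $0\le\varepsilon\le\varepsilon_*$, then $\eta$-close weights can achieve $R(x_n)\le\varepsilon R(x_0)$ only when*
$$n\ge(1-\theta)\,N(K,\eta,\varepsilon).$$

*Proof.* Both statements are proved in Appendix A.3. ∎

**Remark 1.** The quantity $N$ has order $K\min\{\log(1/\varepsilon),\eta^{-2}\}$. When $\eta^2\log(1/\varepsilon)$ is small, it is close to $\frac K2\log(1/\varepsilon)$, the cost of uniform weighting from a slow start. From such a start, a large saving requires $\log(1/\varepsilon)\gg\eta^{-2}$.

**Remark 2.** Letting $\tau_0\uparrow K$ in Theorem 3 shows that $x_n=0$ requires
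$$\sum_{t<n}\eta_t^2\ge(1+j)(K-m)/\omega.$$
For small $\eta$ and large $K$, a suitable $m$ makes this about $2K$. Acceleration thus requires a large total squared deviation from uniform weights, which is the quantity that (3) penalises.

### 3.3 Sampled mini-batches

With sampling, look-ahead makes the weights depend on the noise in later updates. We handle this by applying Lemma 2 to a whole round at once.

**Theorem 5.** *Let Assumptions 1 and 3 hold, with any $M\ge1$. Suppose that training uses $\eta$-close weights in rounds of $T$ updates, and that the mini-batches of each round are independent of its starting iterate. The weights may otherwise depend arbitrarily on the data.*

*Take $\bar\eta,\theta,K_*,\varepsilon_*$ as in Corollary 4, and suppose that*
$$\tilde\eta:=\sqrt{\eta^2+96\alpha ST}\le\bar\eta,\qquad K\ge TK_*,\qquad0\le\varepsilon\le\varepsilon_*.$$
*If $n$ is a multiple of $T$ and $\mathbb ER(x_n)\le\varepsilon R(x_0)$, then $n\ge(1-\theta)N(K,\tilde\eta,\varepsilon)$.*

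*Proof.* See Appendix A.4. ∎

### 3.4 Lower bound for TOW

By (4), TOW accepts a penalty only when the decrease in loss covers it. This bounds the total squared deviation over the whole of training.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Suppose that the weights are $\eta$-close with $0<\eta\le1/2$, and that every round satisfies (4). Put $\zeta=16\eta M^3F(x_0)/\beta$. If $(1-2\zeta)K\ge3$, then for every horizon $T$ and every $n$,*
$$\frac{R(x_n)}{R(x_0)}\ge\frac\zeta2\Big(1-\frac1{(1-2\zeta)K}\Big)^{2n}.$$

*Proof.* See Appendix A.5. ∎

From a slow start, TOW can therefore shorten the time constant $\kappa$ of uniform weighting only to $(1-2\zeta)\kappa$. Neither a longer horizon nor an exact solution of (3) removes this restriction.

## 4 Related work

The closest work on weighting is that of Nguyen et al. (2023), who bound the expected squared gradient of the weighted loss by a constant plus $O(1/n)$. Gu et al. (2024) optimise example weights against a summed loss, derive a necessary optimality condition and report speed-ups. Zhang and Du (2025) use eigenvalue comparison to limit static bounded weighting, and obtain acceleration from a dynamic oracle whose amplification grows with time. Our lower bound covers bounded dynamic weights, for which eigenvalue comparison does not limit the rate (Theorem 7).

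In machine teaching, Liu et al. (2017) select examples greedily, and Lessard, Zhang and Zhu (2019) find much shorter teaching sequences by optimal control. Their teachers choose the training examples, whereas the controller here only adjusts weights.

Equation (2) is also a switched linear system. Jungers and Mason (2017) and Dettmann, Jungers and Mason (2020) give lower bounds on the best asymptotic rate of such systems using singular values and determinants. The smallest singular value and the determinant of $I-A$ both vanish when $\alpha=1/\|H\|$. Bounds for relative gradient errors (Vernimmen and Glineur, 2025; Vasin and Gasnikov, 2026) and for step-size schedules (Ma and Chen, 2026) concern worst-case instances. Theorem 3 holds on each instance, with the perturbation chosen to help. We know of no earlier bound of the form (1).

Two ideas come from backward uniqueness for parabolic equations. Passing a solution to successively faster modes is the mechanism of Miller's (1973) solution that vanishes in finite time. Theorem 7 is a quantitative discrete version of it with four fixed tasks. Controlling decay through a quotient of norms goes back to Agmon and Nirenberg (1963) and Bardos and Tartar (1973). Lemma 2 combines that idea with a multiplier for a quadratic constraint, as used by Lessard, Recht and Packard (2016).

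## 5 Examples

### 5.1 Four fixed tasks

The first example has geometrically spaced eigenvalues. The weights empty the slowest coordinate into its neighbour and then repeat this with the next coordinate.

**Theorem 7.** *Let $0<\eta\le1$, $\kappa\ge1$ and $1/\kappa\le\bar\lambda\le1$. There are four tasks satisfying Assumption 1, in dimension $D\le2+10\eta^{-1}\log\kappa$, such that $A$ has extreme eigenvalues $1/\kappa$ and $\bar\lambda$ and the following hold.*

*(a) Use all four tasks in each mini-batch. For every $x_0$ there are $\eta$-close weights $u_t$, summing to one, that bring the iterate into the eigenspace of $\bar\lambda$ within $210\kappa/\eta^2$ iterations. Uniform weights then contract it by $1-\bar\lambda$ per iteration. If $\bar\lambda=1$, one such iteration reaches the minimiser.*

*(b) Let $\bar\lambda\le1/4$, and let $u_t,x_t$ be as in (a). Form each mini-batch instead from $M$ independent uniform draws of the four tasks, and give a draw of task $i$ the weight $4u_{ti}/M$. The resulting iterates satisfy $\mathbb E\|\tilde x_n-x_n\|^2\le4\bar\lambda\|x_0\|^2$ for all $n$.*

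*Proof.* See Appendix B.2. ∎

For constant $\eta$-close weights, the weighted Hessian has an eigenvalue at most $(1+\eta)/(\alpha\kappa)$. Some initial point then needs $\Omega(\kappa\log(1/\varepsilon))$ iterations when $\kappa\ge3$.

Now take $\bar\lambda=1$, $\eta\le\bar\eta$, large $\kappa$ and small $\varepsilon$. Part (a), uniform weighting and Corollary 4 together show that the best weights need
$$\Theta\big(\kappa\min\{\log(1/\varepsilon),\eta^{-2}\}\big)$$
iterations to reduce the loss by a factor $\varepsilon$ from the worst initial point. No fixed collection of tasks satisfying our assumptions has a smaller order.

### 5.2 Attaining the constant

The second example moves a smooth error profile up the spectrum as a whole. Its mini-batches vary with time.

**Theorem 8.** *For all $\eta,\theta\in(0,1)$ there are instances with $M=2$ and arbitrarily large $K$ that satisfy Assumptions 1 and 2 and have the following property. For one sequence of $\eta$-close weights summing to one, and every $\varepsilon\in[0,1/2]$, some*
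$$n\le(1+\theta)\,N(K,\eta,\varepsilon)$$
*satisfies $R(x_n)\le\varepsilon R(x_0)$.*

*Proof.* See Appendix B.3. ∎

Taking $\varepsilon=0$, the best asymptotic ratio of the termination time to $K$ is exactly $1/(1-\sqrt{1-\eta^2})$.

## 6 Discussion and conclusion

On least-squares tasks with a shared minimiser, near-uniform weighting can replace the factor $\log(1/\varepsilon)$ in the iteration count by a multiple of $\eta^{-2}$, and (1) is the limit of this improvement. When the loss is small, the cost (3) does not pay for the deviations that the improvement needs. Obtaining it would require a different cost, rather than a longer horizon.

The analysis has limitations. The schedules in Section 5 use the Hessians and the minimiser, so they are benchmarks rather than practical algorithms. The constant in (1) is shown to be optimal only for balanced mini-batches that may vary with time. For fixed tasks we obtain the optimal order, and we do not claim that the term $96\alpha ST$ is sharp. Adam, non-quadratic losses and tasks without a shared minimiser are not covered.

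## Appendix A. Proofs of the lower bounds

We work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_k\in(0,1]$. We write $B_t=\alpha\sum_iu_{ti}H_{ti}$, so that $x_{t+1}=(I-B_t)x_t$.

### A.1 Proof of Lemma 1

By (5),
$$w_t=(I-A^{-1/2}B_tA^{-1/2})\,y_t.\tag{8}$$
Since $H_{ti}\succeq0$, closeness gives $(1-\eta_t)A\preceq B_t\preceq(1+\eta_t)A$. This proves the first claim.

For the converse, choose a symmetric $Q_t$ with $\|Q_t\|\le1$ and $\eta Q_ty_t=-w_t$. A multiple of a reflection or of the identity does this. Give the two tasks $A^{1/2}(I\pm Q_t)A^{1/2}/\alpha$ the weights $(1\pm\eta)/2$. They are positive semidefinite with mean $H$, and $B_t=A^{1/2}(I+\eta Q_t)A^{1/2}$. Hence (8) returns the required input. ∎

### A.2 Proof of Lemma 2

Put
$$\sigma=\tau-d\ge2,\qquad g=\frac{\sigma-1}{1+j},\qquad q=\frac{\sigma-1}{\sigma+j}.$$
These numbers satisfy $(1-\sigma\lambda)+g(1+j\lambda)=(g/q)(1-\lambda)$. Using this to compare the coefficients of $a^2$, $ab$ and $b^2$ gives the identity
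$$\frac{1-\sigma\lambda}{1+j\lambda}\,b^2+g\big(b-(1-\lambda)a\big)^2=q(1-\lambda)(1-\sigma\lambda)a^2+\frac{g(1-\lambda)}{q(1+j\lambda)}\big(b-q(1+j\lambda)a\big)^2.$$
The last term is non-negative for $0<\lambda\le1$. Let $z^+=(I-A)z+w$. Taking $a=z_k$ and $b=\mathbb Ez_k^+$ and summing over $k$ yields
$$V_\sigma(\mathbb Ez^+)\ge q\sum_k(1-\lambda_k)(1-\sigma\lambda_k)z_k^2-g\|\mathbb Ew\|^2.$$

Next, $(1-\sigma\lambda)/(1+j\lambda)\ge-\sigma\lambda$ and $\sigma\le2(\sigma-1)\le4g$. Therefore
$$\mathbb EV_\sigma(z^+)-V_\sigma(\mathbb Ez^+)=\mathbb EV_\sigma(w-\mathbb Ew)\ge-4g\,\mathbb E\|A^{1/2}(w-\mathbb Ew)\|^2.$$
We add these inequalities and apply (6). Since $g(1+j)/(\tau+1)\le q$,
$$\mathbb EV_\sigma(z^+)\ge q\sum_k\big[(1-\lambda_k)(1-\sigma\lambda_k)-d(\tau-1)\lambda_k^2\big]z_k^2=q\sum_k(1-\tau\lambda_k)\big(1-(1-d)\lambda_k\big)z_k^2.$$

The function $\varphi(\lambda)=(1+j\lambda)(1-(1-d)\lambda)$ is non-increasing on $[0,\infty)$, because $j\le1-d$. Thus $(1-\tau\lambda)\varphi(\lambda)\ge(1-\tau\lambda)\varphi(1/\tau)$ on both sides of $1/\tau$. Dividing by $1+j\lambda$ proves the claimed inequality with
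$$\rho=q\,\varphi(1/\tau)=\Big(1-\frac1\tau\Big)^2\,\frac{1-d^2/(\tau-1)^2}{1-d/(\tau+j)}.$$
The last fraction is at least one, since $d(\tau+j)\le\tau+1\le(\tau-1)^2$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

**Theorem 3.** Put $d_t=\omega\eta_t^2/(1+j)$, so that $d_t\le1-j$. For $t<n$ we have $\tau_t\ge m$, and hence
$$\eta_t^2=\frac{(1+j)d_t}{\omega}\le(1+j)\,d_t\,\frac{\tau_t-1}{\tau_t+1}.$$
Lemmas 1 and 2 give $V_{\tau_{t+1}}(z_{t+1})\ge\rho_tV_{\tau_t}(z_t)$ with $\rho_t\ge(1-1/\tau_t)^2$.

The function $(1-\tau_0\lambda)/(1+j\lambda)$ is convex in $\lambda\ge0$. Under the probabilities $z_{0k}^2/\|z_0\|^2$, the mean of $\lambda_k$ is $1/K$. Jensen's inequality gives
$$V_{\tau_0}(z_0)\ge\frac{K-\tau_0}{K+j}R(x_0)\ge\frac{K-\tau_0}{K+1}R(x_0)\ge0.$$
Iterating and using $R(x_n)\ge V_{\tau_n}(z_n)$ proves (7). ∎

**Corollary 4.** Let $\vartheta=\theta/3$ and take $\eta_t=\eta$. Then $\tau_t=\tau_0-dt$ with $d=1-\sqrt{1-\omega\eta^2}\ge c$. As $m\to\infty$,
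$$\frac dc=\frac{\omega(1+\sqrt{1-\eta^2})}{1+\sqrt{1-\omega\eta^2}}\to1$$
uniformly for $\eta\le\bar\eta$. Fix $m\ge3$ such that $\omega\bar\eta^2\le1$ and $d\le(1+\vartheta)c$ on this range. Set
$$K_*=\max\{m/\vartheta,\vartheta^{-2}\},\qquad\varepsilon_*=(\vartheta/3)^{1/\vartheta},\qquad\tau_0=(1-\vartheta)K,\qquad r=1-\varepsilon^{c/2}.$$

Suppose that $1\le n\le(1-2\vartheta)Kr/d$. Then $\tau_n\ge\vartheta K\ge m$. Also $\tau_0-1\ge(1-\vartheta-\vartheta^2)K$, which gives $dn/(\tau_0-1)\le(1-\vartheta)r$. Using $1-1/\tau\ge e^{-1/(\tau-1)}$ and comparing a sum with an integral, we obtain
$$\prod_{t<n}\Big(1-\frac1{\tau_t}\Big)^2\ge\Big(1-\frac{dn}{\tau_0-1}\Big)^{2/d}\ge\big(1-(1-\vartheta)r\big)^{2/d}>0.$$
By (7), $R(x_n)>0$, so the target $\varepsilon=0$ is not met.

For $\varepsilon>0$, concavity gives $1-(1-\vartheta)r\ge(1-r)^{1-\vartheta}$. The product is then at least $\varepsilon^{(1-\vartheta)c/d}\ge\varepsilon^{1-\vartheta}$, and (7) gives
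$$R(x_n)/R(x_0)\ge(\vartheta/2)\,\varepsilon^{1-\vartheta}>\varepsilon.$$
In both cases, meeting the target requires $n>\frac{1-2\vartheta}{1+\vartheta}N\ge(1-\theta)N$. ∎

### A.4 Proof of Theorem 5

Put $\nu=\alpha ST<1/96$ and $A'=TA\preceq\nu I$. Condition on the starting point $x$ of a round, and relabel its iterates as $x_0=x,\dots,x_T$. Closeness and independence give
$$\sum_{t<T}\|B_t\|\le2\nu,\qquad(1-\eta)A'\preceq\mathbb E\sum_{t<T}B_t\preceq(1+\eta)A'.\tag{9}$$
Define
$$y=A'^{1/2}x,\qquad a^2=\sum_{t<T}x^\top B_tx,\qquad b^2=\sum_{t<T}(x_t-x)^\top B_t(x_t-x).$$
By (9), $\mathbb Ea^2\le2\|y\|^2$. For every $t\le T$, the Cauchy–Schwarz inequality gives
$$\|x_t-x\|\le\sum_{s<T}\|B_s\|^{1/2}\|B_s^{1/2}x_s\|\le\sqrt{2\nu}\,(a+b).$$
It follows that $b\le2\nu(a+b)$, so $b\le4\nu a\le a$. In particular, $\mathbb E\|x_T-x\|^2\le16\nu\|y\|^2$.

Regard the round as one step of (5) with $A'$ in place of $A$. Its input is
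$$w=A'^{-1/2}\Big[\Big(A'-\sum_{t<T}B_t\Big)x-\sum_{t<T}B_t(x_t-x)\Big].$$
For a deterministic unit vector $e$, put $v=A'^{-1/2}e$. By (9) and Cauchy–Schwarz,
$$|e^\top\mathbb Ew|\le\eta\|y\|+\Big(\mathbb E\sum_{t<T}v^\top B_tv\Big)^{1/2}(\mathbb Eb^2)^{1/2}\le(\eta+8\nu)\|y\|.$$
Moreover, $A'^{1/2}(w-\mathbb Ew)=x_T-\mathbb Ex_T$, whose second moment is at most $16\nu\|y\|^2$. The left side of (6) is therefore at most
$$\big[(\eta+8\nu)^2+64\nu\big]\|y\|^2\le\tilde\eta^2\|y\|^2.$$

The arguments of Appendix A.3 now apply to the sequence of rounds after taking expectations, because the factors $\rho_t$ are deterministic. The closeness parameter is $\tilde\eta$, the relaxation time is $K/T$, and ratios of $R$ are unchanged. Thus $n/T\ge(1-\theta)N(K/T,\tilde\eta,\varepsilon)$, which is the claim. ∎

### A.5 Proof of Theorem 6

We first bound the total loss. Since $x_{t+1}=x_t-A^{1/2}(y_t-w_t)$ and $A\preceq I$,
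$$\|x_{t+1}\|^2\le\|x_t\|^2-2y_t^\top(y_t-w_t)+\|y_t-w_t\|^2\le\|x_t\|^2-(1-\eta^2)\|y_t\|^2.$$
Also $\|x_0\|^4\le\|z_0\|^2\|y_0\|^2$, so $\|x_0\|^2\le2\alpha KF(x_0)$. Summing over time gives
$$\sum_tF(x_t)\le KF(x_0)/(1-\eta^2).\tag{10}$$

Next, fix a round. Let $\hat x_t$ be the uniformly weighted trajectory from its starting point, and let $\hat y_t=A^{1/2}\hat x_t$. The difference $e_t=y_t-\hat y_t$ starts at zero and obeys $e_{t+1}=(I-A)e_t+Aw_t$. By convexity,
$$e_{t+1,k}^2\le(1-\lambda_k)e_{tk}^2+\lambda_kw_{tk}^2.$$
Sum over the round, divide by $\lambda_k$, and sum over $k$. This gives $\sum\|e_t\|^2\le\eta^2\sum\|y_t\|^2$, where the sums run over the times in (3). The triangle inequality then gives $\sum F(\hat x_t)\le(1+\eta)^2\sum F(x_t)$. Hence (4) implies
$$\frac\beta2\sum\|u_t-\hat u\|^2\le M\eta(2+\eta)\sum F(x_t).$$

Take $\eta_t=\max_i|Mu_{ti}-1|\le M\|u_t-\hat u\|$. Each iterate appears in at most two rounds, so (10) yields
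$$\sum_t\eta_t^2\le\frac{4\eta(2+\eta)}{1-\eta^2}\,\frac{M^3KF(x_0)}\beta\le\frac56\,\zeta K.$$
Apply Theorem 3 with $m=3$ and $\tau_0=(1-\zeta)K$. Here $\omega=2$ and $j\ge1/\sqrt2$, so $\omega/(1+j)<6/5$. Thus $\tau_t\ge(1-2\zeta)K\ge3$ for all $t$. The prefactor in (7) is at least $\zeta/2$. ∎

## Appendix B. Proofs for the examples

### B.1 Transfer between neighbouring eigenvalues

**Lemma 9.** *Let $0<\eta\le1$ and $0<\lambda<\lambda'\le1$, with $\lambda\ge(1-\eta/10)\lambda'$. Put $\Lambda=\operatorname{diag}(\lambda,\lambda')$ and consider $y^+=y-\Lambda(y-w)$ in $\mathbb R^2$. From any state, inputs with $\|w\|\le\eta\|y\|/5$ can make the first coordinate zero within $21/(\eta\lambda)$ steps.*

*Proof.* Assume $y\ne0$. For $\xi\perp y$ with $\|\xi\|\le\eta\|y\|/10$, choose
$$w=(I-\lambda\Lambda^{-1})y+\lambda\Lambda^{-1}\xi.$$
Then $\|w\|\le\eta\|y\|/5$ and $y^+=(1-\lambda)y+\lambda\xi$. One step can therefore turn $y$, in either direction, by any angle up to $\arctan(\eta\lambda/10)\ge\pi\eta\lambda/40$. The angle to the second axis is at most $\pi/2$. Hence $\lceil20/(\eta\lambda)\rceil\le21/(\eta\lambda)$ steps suffice. ∎

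### B.2 Proof of Theorem 7

**Construction.** Let $\lambda_k=\min\{\bar\lambda,(1-\eta/10)^{1-k}/\kappa\}$, and let $D$ be the first index with $\lambda_D=\bar\lambda$. Then $D\le2+10\eta^{-1}\log\kappa$. With $e_k$ the standard basis, put $A=\operatorname{diag}(\lambda_k)$, $Z=\operatorname{diag}((-1)^k)$ and
$$X_r=\sum_{k<D,\ k\equiv r\ (\mathrm{mod}\ 2)}\big(e_ke_{k+1}^\top+e_{k+1}e_k^\top\big),\qquad r=1,2.$$
The matrices $Z,X_1,X_2$ have norm at most one. The vectors
$$s^0=(1,1,-1,-1),\qquad s^1=(1,-1,1,-1),\qquad s^2=(1,-1,-1,1)$$
are mutually orthogonal and each has zero sum. Define four tasks by
$$\alpha H_i=A^{1/2}\Big[I+\tfrac13\big(s_i^0Z+s_i^1X_1+s_i^2X_2\big)\Big]A^{1/2}.$$
They satisfy $0\preceq\alpha H_i\preceq2A$, and the mean of the $\alpha H_i$ is $A$.

For $|a|+|b|\le1$, the weights $u_i=\frac14[1+\eta(as_i^0+bs_i^r)]$ are $\eta$-close and sum to one. By (8), they produce
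$$w=-\tfrac\eta3(aZ+bX_r)y.$$

**Part (a).** Suppose that coordinates $1,\dots,k-1$ of $y$ vanish, and choose $r\equiv k\pmod 2$. Under the weights above, these coordinates remain zero. The pair $v=(y_k,y_{k+1})$ evolves independently of the other coordinates.

On this pair, $Zy$ and $X_ry$ equal $\pm(y_k,-y_{k+1})$ and $(y_{k+1},y_k)$. These vectors are orthogonal and have length $\|v\|$. The disc $a^2+b^2\le1/2$ therefore supplies every input to the pair of norm at most $\eta\|v\|/(3\sqrt2)$. Since $3\sqrt2<5$, Lemma 9 removes coordinate $k$.

Doing this for $k=1,\dots,D-1$ takes at most
$$\sum_{k<D}\frac{21}{\eta\lambda_k}\le\frac{210\kappa}{\eta^2}$$
iterations. Only coordinate $D$ remains, and uniform weights multiply it by $1-\bar\lambda$.

**Part (b).** The sampled matrices $\tilde B_t$ are independent, have mean $B_t$, and satisfy $0\preceq\tilde B_t\preceq4\bar\lambda I\preceq I$. We have
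$$\tilde x_{t+1}-x_{t+1}=(I-B_t)(\tilde x_t-x_t)-(\tilde B_t-B_t)\tilde x_t.$$
The last term has conditional mean zero, and $\|I-B_t\|\le1$. Consequently,
$$\mathbb E\|\tilde x_n-x_n\|^2\le\sum_{t<n}\mathbb E\|\tilde B_t\tilde x_t\|^2\le4\bar\lambda\sum_{t<n}\mathbb E\,\tilde x_t^\top\tilde B_t\tilde x_t\le4\bar\lambda\|x_0\|^2.$$
The final step uses $\tilde x_t^\top\tilde B_t\tilde x_t\le\|\tilde x_t\|^2-\|\tilde x_{t+1}\|^2$. ∎

### B.3 Proof of Theorem 8

By Lemma 1, it suffices to construct a trajectory of (5) with $\|w_t\|\le\eta\|y_t\|$. Put $\vartheta=\theta/4$, $d=c/(1+\vartheta)$ and $j=1-d$, so that $1-j^2<\eta^2$. Constants below depend only on $\eta$ and $\theta$. Integrals are over $(0,\infty)$ with respect to $ds/s$.

**The profile.** Define $Lf=(s-1)f-d\,sf'$. For $p=j/d$, the function $f_0(s)=s^pe^{-ps}$ satisfies $Lf_0=(1+j)(s-1)f_0$. The measure $f_0^2\,ds/s$ is proportional to a Gamma distribution with mean $1$ and variance $1/(2p)$. Hence
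$$\frac{\int(Lf_0)^2}{\int(sf_0)^2}=\frac{(1+j)^2}{2p+1}=1-j^2<\eta^2,\qquad\int sf_0^2=\int f_0^2.$$
Multiply $f_0$ by $\chi(r^{-1}\log s)$, where $\chi$ is smooth, compactly supported and equal to one near zero. As $r\to\infty$, all four integrals converge to their original values by dominated convergence. We may therefore fix a smooth $f$, supported in some $[s_0,s_1]\subset(0,\infty)$, with
$$\int(Lf)^2<\eta^2\int(sf)^2,\qquad\int sf^2<(1+\vartheta)\int f^2.$$

**The spectrum.** Write $[\psi]_\tau=\sum_{k\in\mathbb Z}\psi(\tau e^{-kh})$. If $\psi$ is continuous with compact support in $(0,\infty)$, then $h[\psi]_\tau\to\int\psi$ as $h\to0$, uniformly in $\tau>0$. Fix $h\le\eta/10$ and $\eta'<\eta$ such that $\inf_\tau[(sf)^2]_\tau>0$ and, for all $\tau,\tau'>0$,
$$[(Lf)^2]_\tau\le\eta'^2[(sf)^2]_\tau,\qquad[sf^2]_\tau\le(1+\vartheta)[f^2]_\tau,\qquad[f^2]_\tau\le2^\vartheta[f^2]_{\tau'}.\tag{11}$$
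Given a large $\tau_0$, let $A$ have eigenvalues $\lambda_k=e^{-kh}$ for $0\le k<D$, where $\lambda_{D-1}\le s_0/\tau_0$. For $s_1\le\tau\le\tau_0$, these indices include every non-zero term in (11).

**The trajectory.** Set
$$\tau_t=\tau_0-dt,\qquad z_{tk}=\tau_t^{1/d}f(\lambda_k\tau_t).$$
Then $y_{tk}=\tau_t^{1/d-1}(sf)(\lambda_k\tau_t)$. The second $\tau$-derivative of $\tau^{1/d}f(\lambda\tau)$ has the form $\tau^{1/d-2}f_2(\lambda\tau)$, where $f_2$ is smooth and supported in $[s_0,s_1]$. At each $\tau$, it is non-zero for only a bounded number of eigenvalues. For $\tau_t\ge s_1+2$, Taylor's formula therefore gives
$$w_{tk}=z_{t+1,k}-z_{tk}+\lambda_kz_{tk}=\tau_t^{1/d-1}(Lf)(\lambda_k\tau_t)+r_{tk},\qquad\|r_t\|\le C\tau_t^{1/d-2}.$$
By (11), $\|w_t\|\le(\eta'+C'/\tau_t)\|y_t\|$. Thus there is a constant $m\ge s_1+2$ such that the step is admissible whenever $\tau_t\ge m$.

Follow this trajectory until the first time $t_*$ with $\tau_{t_*}<m$. The error is then supported on eigenvalues at least $s_0/m$. Since $e^{-h}\ge1-\eta/10$, we can apply Lemma 9 to successive pairs of these eigenvalues, with zero input on the other coordinates. This moves the error to the eigenvalue $1$, where one step with zero input removes it. Hence $x_t=0$ for $t\ge t_*+C_0$, where $C_0$ is a constant.

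**The iteration count.** By (11),
$$K=\tau_0\frac{[f^2]_{\tau_0}}{[sf^2]_{\tau_0}}\ge\frac{\tau_0}{1+\vartheta},\qquad\frac{R(x_t)}{R(x_0)}\le2^\vartheta\Big(\frac{\tau_t}{\tau_0}\Big)^{2/d}\quad(t\le t_*).$$
Let $n_1=\lceil\tau_0(1-\varepsilon^{c/2})/d\rceil$. If $n_1\le t_*$, then $R(x_{n_1})/R(x_0)\le2^\vartheta\varepsilon^{1+\vartheta}\le\varepsilon$. Otherwise $x_{n_1+C_0}=0$. In either case, the target is met within
$$(1+\vartheta)^2N(K,\eta,\varepsilon)+C_0+1$$
iterations. Finally, $(1+\vartheta)^2<1+\theta$, and $N(K,\eta,\varepsilon)\ge N(K,\eta,1/2)\to\infty$ as $\tau_0\to\infty$. The claim follows for all sufficiently large $\tau_0$. ∎
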